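# Truthful Approximation Schemes for Single–Path Geo–Location Advertising with Arbitrary Ad Fatigue

Claude

*Autonomous unpublished manuscript*

## Abstract

In geo–location advertising, ads reach a user one after another as she moves, and each ad lowers her attention to the later ones. Gatti, Rocco, Ceppi and Gerding introduced this model and left its complexity open. For a user on a known path, we show that maximising welfare is NP–hard for every fixed rational continuation probability in $(0,1)$. We then give two truthful approximation schemes. The first is truthful in expectation and runs in polynomial time for every fatigue curve. The second, for public ad qualities, is deterministic and truthful in dominant strategies. It runs in polynomial time when the continuation probabilities are non–increasing or attention stays above a positive constant, and in quasi–polynomial time for every curve. With two paths, no polynomial–time scheme exists unless P = NP. Our method nevertheless gives a truthful–in–expectation $1/128$–approximation for every curve, even when the user follows a finite–horizon Markov chain with exponentially many paths.

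## 1 Introduction

A platform that knows where a user is can send her an ad when she is close to the advertised shop. It cannot do so too often, because every message makes her less responsive to the next. The platform must therefore choose where to advertise and which ad to show at each place. It must also set prices under which advertisers report their values truthfully.

Externalities of this kind were studied in the cascade model of sponsored search (Aggarwal et al. 2008; Kempe and Mahdian 2008). Gatti et al. (2014) proposed a model for the mobile setting, in which the quality of an ad depends on the location and is multiplied by a factor $\Lambda_c$ when $c$ ads precede it. Their single–path mechanism shows at most $m$ ads, takes time exponential in $m$, and has the bound $1-\Lambda_{m-1}$. With several paths, the bound is divided by their number. They left NP–hardness and better approximations as open problems.

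The closest other work is on stream advertising, which amounts to a single path with $\Lambda_c=\lambda^c$. For that problem, Ieong, Mahdian and Vassilvitskii (2014) gave an approximation scheme based on enumeration and flows, as well as an incentive compatible approximate mechanism. Zhang, Sarpe and Gionis (2025) gave fast greedy $1/2$–approximations. In a related cascade model, Jiang, Gao and Cai (2026) and Liu et al. (2026) obtained truthful–in–expectation $1/2$–approximations by omitting ads at random. For Markovian arrivals without fatigue or incentives, Jiang (2023) gave constant–factor allocation policies.

Two obstacles remain. First, when attention has a heavy tail, welfare can be spread over unboundedly many levels of attention. One cannot then enumerate, in polynomial time, the places where the level changes. Second, truthfulness depends on an advertiser's exact visit probability, which an approximation algorithm knows only roughly. Random omission corrects this error, but it gives up the deterministic guarantee that Gatti et al. asked for. We know of no earlier deterministic truthful polynomial–time mechanism whose ratio stays bounded away from zero as $\lambda\to1$.

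We first prove that the single–path problem is NP–hard and has no fully polynomial approximation scheme unless P = NP (Theorem 1). To remove the first obstacle, we allow an ad to be reused at distant levels of attention, and show that the repeats can be eliminated at almost no cost. This gives a polynomial–time, truthful–in–expectation scheme for a single path and every curve (Theorem 2).

For the second obstacle, we round the true visit probabilities and optimise exactly over plans in which the rounded values are known in advance. With public qualities, this gives a deterministic truthful scheme for a single path (Theorem 3). It is polynomial for a class of curves that includes every $\lambda^c$, and quasi–polynomial in general. Finally, the elimination of repeats works online, which leads to a constant–factor truthful–in–expectation mechanism for finite–horizon Markov mobility (Theorem 4).

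## 2 Problem Statement

**User mobility model.** The user walks on a directed acyclic graph with node set $N$, starting at $n_1$. A node may encode a place and a time. From $n$ she moves to $n'$ with probability $\gamma_{n,n'}$, and she leaves with the remaining probability. Her moves are independent of the past and of the ads. The tree of paths of Gatti et al. is a special case. In the *single–path case*, she visits the nodes $1,\dots,|N|$ in order.

**Advertising model.** Each advertiser $a\in A$ has one ad and a reward $r_a\ge0$ per visit. A *plan* $\theta$ shows at most one ad at each visited node, based on the walk so far, and never shows an ad twice on one walk. On a single path, a plan is a set of pairs $(a,n)$ with distinct ads and distinct nodes.

**User attention model.** The *rank* of a shown ad is the number of ads shown before it. The *attention* at rank $c$ is $\Lambda_c=\lambda_1\cdots\lambda_c$, where the $\lambda_i\in[0,1]$ are the continuation probabilities. The *fatigue curve* is thus an arbitrary sequence $1=\Lambda_0\ge\dots\ge\Lambda_{|N|-1}\ge0$.

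Ad $a$, shown at node $n$ with rank $c$, produces a visit with probability $\Lambda_cq_{a,n}$, where $q_{a,n}\in[0,1]$ is its quality. Let $VTR_a(\theta)$ be the overall probability of a visit to $a$. The welfare is $SW(\theta)=\sum_a r_aVTR_a(\theta)$, and $OPT$ is its maximum over all plans. We write $w_{a,n}=r_aq_{a,n}$. All inputs are rational.

**Mechanism design problem.** A mechanism maps reports $\hat{\mathbf r}$ to a plan $f(\hat{\mathbf r})$ and transfers $t_a$. The utility of $a$ is $r_aVTR_a-t_a$. We seek three properties.

- *Dominant strategy incentive compatibility* (DSIC): truthful reporting maximises utility, whatever the others report.
- *Individual rationality* (IR): a truthful advertiser has non–negative utility.
- *Weak budget balance* (WBB): the transfers have a non–negative sum.

A randomised mechanism is *truthful in expectation* if DSIC and IR hold in expectation over its coins. We allow coins with rational biases. We use two standard facts.

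*Fact 1* (Myerson 1981; Archer and Tardos 2001). Suppose that $x_a(u)=VTR_a(f(u,\hat{\mathbf r}_{-a}))$ is non–decreasing in $u$ for all $a$ and $\hat{\mathbf r}_{-a}$. Then the transfers $t_a=\hat r_ax_a(\hat r_a)-\int_0^{\hat r_a}x_a(u)\,du$ make $f$ DSIC, IR and WBB.

*Fact 2* (Dobzinski and Dughmi 2009; Lavi and Swamy 2011). Suppose that $f$ maximises the reported expected welfare over a set of lotteries that does not depend on the reports. Charge each advertiser the maximum welfare of the others over that set, minus their welfare in the chosen lottery. The resulting mechanism is truthful in expectation and WBB.

**Rounding.** Throughout, $\varepsilon=1/k$ for an integer $k\ge10$. Let $Q(z)$ be the largest integer power of $1+\varepsilon$ that is at most $z$, with $Q(0)=0$. A *cell* is a maximal interval of ranks on which $Q(\Lambda_c)$ is constant and positive. Within a cell, attention varies by a factor smaller than $1+\varepsilon$.

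## 3 Single–Path Case

### 3.1 Efficient Mechanism

**Complexity issues.** We first show that no polynomial–time mechanism maximises welfare unless P = NP.

**Theorem 1.** *Fix rationals $\lambda_1,\lambda_2,\ldots\in(0,1)$ such that $\lambda_i$ is computable in time polynomial in $i$. Computing $OPT$ on a single path with this curve is NP–hard. Moreover, unless P = NP, there is no fully polynomial approximation scheme for the instances with $\lambda_i=1-1/|N|$ for all $i$.*

*Proof.* We reduce from maximum independent set on a graph with vertices $1,\dots,v$.

The path consists of zones $Z_1,\dots,Z_v$, in this order. Zone $Z_j$ contains a node $s_j$, then one node $n_{ji}$ for each edge $\{j,i\}$ with $i>j$, and then a node $e_j$. The *chain* of $i$ is the sequence formed by $s_i$, the nodes $n_{ji}$ with $j<i$ in any order, and $e_i$. The chains partition $N$.

For every two consecutive nodes of a chain, we create an ad that has value zero at all other nodes. Its *base value* at either of its two nodes is $v+1-j$, where $Z_j$ is the zone of that node. Deleting a pair of value zero cannot reduce welfare, so we consider only plans without such pairs.

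Each chain has one ad fewer than it has nodes, so it contains an empty node. Chains $1,\dots,j$ lie in $Z_1\cup\dots\cup Z_j$. The number $f_j$ of ads shown in these zones therefore satisfies
$$f_j\le F_j:=|Z_1|+\dots+|Z_j|-j.$$
The welfare under the base values is $\sum_{j=1}^v\sum_{c<f_j}\Lambda_c$. Call a plan *tight* if $f_j=F_j$ for all $j$. Tight plans all have the same base welfare $W$. Every other plan has base welfare at most $W-\Lambda_{|N|-1}$.

In a tight plan, the first $j$ zones contain exactly $j$ empty nodes, one from each of the first $j$ chains. Hence chain $i$ has exactly one empty node, which is $s_i$ or $e_i$. Tight plans thus correspond one–to–one to vectors $x\in\{0,1\}^v$. If $x_i=1$, each ad of chain $i$ occupies the first of its two nodes in chain order. If $x_i=0$, each occupies the second.

In a tight plan, an ad at $s_i$ has rank $F_{i-1}$, where $F_0=0$. The ad at $n_{ji}$ has rank $c_{ji}+x_j$, where $c_{ji}$ does not depend on $x$. Give each ad a *bonus* at the first of its two nodes in chain order. At $n_{ji}$ and at $s_i$, respectively, the bonus is
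$$\beta_{ji}=\frac1{\Lambda_{c_{ji}}-\Lambda_{c_{ji}+1}},\qquad \beta_i=\frac{1-\sum_{j}\beta_{ji}\Lambda_{c_{ji}}}{\Lambda_{F_{i-1}}},$$
where $j$ ranges over the neighbours of $i$ with $j<i$. The total discounted bonus of the tight plan $x$ is
$$\sum_i x_i\beta_i\Lambda_{F_{i-1}}+\sum_{\text{edges }j<i}x_i\beta_{ji}\Lambda_{c_{ji}+x_j}=\sum_ix_i-\sum_{\text{edges }j<i}x_ix_j .$$
The maximum of this expression is the independence number $\alpha$ of the graph.

Let $\beta$ be the sum of the absolute values of all bonuses, and let $\eta=\Lambda_{|N|-1}/(3\beta)$. Define $w_{a,n}$ as the base value plus $\eta$ times the bonus, if any. These values lie in $[0,v+1]$, so we can realise them with $r_a=v+1$. The bonuses change the welfare of any plan by at most $\Lambda_{|N|-1}/3$. Every optimal plan is therefore tight, and $OPT=W+\eta\alpha$. This proves NP–hardness.

If $\lambda_i=1-1/|N|$, then $\Lambda_c\ge1/3$ for all ranks. Thus $\beta=O(|N|^2)$ and $OPT=O(|N|^2)$. An approximation with a sufficiently small relative error of order $|N|^{-4}$ determines $\alpha$. ∎

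### 3.2 Approximate Mechanisms

Earlier algorithms discard the ranks with low attention. For general curves this can lose almost all the welfare.

**Example 1.** Let $\Lambda_c=1/(c+1)$, $|A|=|N|$, and $w_{a,n}=1$ for all pairs. Then $OPT\ge\ln|N|$, while the ranks with attention at least $\delta$ contribute at most $1+\ln(1/\delta)$.

**Eliminating repeated ads.** A *block system with gap* $\xi\in(0,1/2)$ consists of disjoint intervals of ranks $B_1<\dots<B_L$, called blocks, and numbers $0<\mu_c\le\Lambda_c$ for their ranks, such that
$$\mu_{c'}\le\xi^d\mu_c\qquad\text{for } c\in B_j,\ c'\in B_{j+d},\ d\ge1. \tag{1}$$

A *schedule* is a sequence of triples $(a,n,c)$ with the following properties.

- The nodes $n$ and the *labels* $c$ both strictly increase.
- Every label lies in a block.
- No ad occurs twice with labels in the same block.

Its *nominal welfare* is $\sum\mu_cw_{a,n}$. An ad may occur in many blocks, so a schedule is not a plan.

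The repeats of ads first used in a block are few enough to fit into that block. A plan showing only those repeats therefore gives them far more attention than the schedule promised. It suffices to use such a plan with a small probability.

**Proposition 1.** *Let $\rho=1-\xi/(1-\xi)$. Any schedule $X$ can be converted in polynomial time into a random plan that uses only pairs of $X$. For each $(a,n,c)\in X$, the expected attention received by $a$ at $n$ is exactly $\rho\mu_c$. The conversion does not use $w$, and it handles each triple without seeing the later ones.*

*Proof.* For $d\ge1$, define $T_d(X)$ as follows. From each block $B_j$, keep the triples whose ad first occurs in $X$ in block $B_{j-d}$. These triples have distinct ads, each of which has a label in $B_{j-d}$. There are therefore at most $|B_{j-d}|$ of them. Relabel them, in path order, with the smallest ranks of $B_{j-d}$.

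The result is again a schedule. By (1), the value of $\mu$ at each kept triple grows by a factor of at least $\xi^{-d}$.

Now repeat the following step. With probability $\rho$, stop. With probability $\xi^d$, for each $d\ge1$, apply $T_d$ to the current schedule. These probabilities sum to one. On stopping, keep only the first occurrence of each ad, and call the kept triples *survivors*. We may also stop once the chosen values of $d$ sum to $L$ or more, because the schedule is then empty.

Fix $(a,n,c)\in X$. At each stage, this triple is either a first occurrence or is kept by exactly one $T_d$, which moves it to an earlier block. It therefore survives for exactly one sequence of choices $d_1,\dots,d_m$. With $D=d_1+\dots+d_m$, this sequence has probability $\rho\xi^D$. The final label $c'$ of the triple satisfies $\mu_{c'}\ge\xi^{-D}\mu_c$.

Go through the survivors in order. Suppose that $c''$ ads have actually been shown when this triple is reached. Labels increase, so $c''\le c'$ and $\Lambda_{c''}\ge\mu_{c'}\ge\xi^{-D}\mu_c$. Show the ad with probability $\xi^{-D}\mu_c/\Lambda_{c''}$. Its expected attention is then
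$$\rho\xi^D\cdot\xi^{-D}\mu_c=\rho\mu_c.$$

Survivors have distinct ads, so the output is a plan. The sequence of choices can be drawn in advance, and each $T_d$ handles a triple using only the earlier ones. ∎

The final omission step is the standard way of making expectations exact, used also by Jiang, Gao and Cai (2026) and Liu et al. (2026).

**Randomised allocation function.** We create gaps by the shifting technique of Hochbaum and Maass (1985). Let $\mu_c=Q(\Lambda_c)$, and ignore ranks with $\mu_c=0$. Let $o(c)$ be the integer such that $\varepsilon^{o(c)+1}<\mu_c\le\varepsilon^{o(c)}$.

For a shift $s\in\{0,\dots,k-1\}$, discard the ranks with $o(c)\equiv s\pmod k$. Group the others by the value of $\lfloor(o(c)-s)/k\rfloor$. The non–empty groups are the blocks.

If $c\in B_j$ and $c'\in B_{j+d}$ with $d\ge1$, then $o(c')\ge o(c)+d+1$. Thus (1) holds with $\xi=\varepsilon$. Within a block, $\mu$ varies by a factor of at most $k^k$, so each block is a union of $O(k^2\log k)$ cells.

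**Proposition 2.** *A shift and a schedule of maximum nominal welfare can be found in time $|N|^{O(k^2\log k)}$ times a polynomial in the input size. That maximum is at least $(1-2\varepsilon)OPT$.*

*Proof.* Label the pairs of an optimal plan with their ranks. Each rank with positive attention is discarded by exactly one shift. Some shift therefore leaves a schedule of nominal welfare at least $\frac{1-\varepsilon}{1+\varepsilon}OPT\ge(1-2\varepsilon)OPT$.

Fix a shift, a block and an interval of nodes. We find the best use of that block within that interval by enumeration and flows, in the spirit of Ieong, Mahdian and Vassilvitskii (2014). Enumerate all cuts of the interval into consecutive, possibly empty, parts, one for each cell of the block.

For each cut, compute a maximum–weight flow in the network
$$\text{source}\to\text{ads}\to\text{nodes}\to\text{cells}\to\text{sink}.$$
Ads and nodes have capacity one, and each cell has capacity equal to its size. Each node is joined to the cell of its part. Arc $(a,n)$ has weight $w_{a,n}$ times the value of $\mu$ on that cell.

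Different blocks constrain one another only through the order of their nodes. A dynamic program over pairs (block, last node available to it) therefore combines these solutions optimally. ∎

**Economic mechanism.** We compute the best schedule for the reported values and apply Proposition 1.

**Theorem 2.** *On a single path with an arbitrary fatigue curve, there is a truthful–in–expectation, WBB mechanism with expected welfare at least $(1-4\varepsilon)OPT$. It runs in polynomial time for every fixed $\varepsilon$. This holds even if the whole vector $(w_{a,n})_{n\in N}$ is private to advertiser $a$.*

*Proof.* The lotteries obtained from all shifts and schedules do not depend on the reports. By Proposition 1, the expected welfare of each is exactly $\rho$ times its nominal welfare, where $\rho\ge1-2\varepsilon$. Proposition 2 therefore selects the best lottery, and Fact 2 applies. The transfer of $a$ requires one more run, with his values set to zero. The ratio is at least $(1-2\varepsilon)^2\ge1-4\varepsilon$. ∎

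**Deterministic allocation function.** For the rest of this section the qualities are public, as in Gatti et al. (2014). Without random omission, an approximate curve is not enough. A higher bid may move an ad to a slightly better node but a later rank, and so reduce its true VTR. We therefore round the true VTR itself, and maximise
$$\widetilde{SW}(\theta)=\sum_a\hat r_a\,Q\big(VTR_a(\theta)\big)$$
over a suitable set of plans.

A *layout* is a sequence of disjoint intervals of nodes $W_1<\dots<W_m$, called *windows*, with quotas $1\le g_i\le|W_i|$. Window $W_i$ is assigned the interval $I_i$ of $g_i$ ranks that starts at $g_1+\dots+g_{i-1}$. The window is *full* if $g_i=|W_i|$. A pair $(a,n)$ is *stable* on an interval $I$ of ranks if $Q(\Lambda_cq_{a,n})$ is the same for all $c\in I$.

A plan *fits* the layout if:

1. it shows exactly $g_i$ ads in each $W_i$, and none elsewhere;
2. in every window $W_i$ that is not full, each pair shown is stable on $I_i$.

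In a full window, the rank of every node is known exactly. In any other window, the rank does not affect the rounded VTR. A layout thus determines the rounded VTR of every pair that it allows.

The number of windows that we need depends on the curve. Let $\kappa_0\ge1$ be the least number such that $\Lambda_{i+j}\le\kappa_0\Lambda_i\Lambda_j$ whenever $i+j<|N|$. Put
$$\kappa=\min\{\kappa_0,|N|\},\qquad\delta=\varepsilon/\kappa.$$
If the $\lambda_i$ are non–increasing, then $\kappa=1$. If attention is always at least $\Lambda_{\min}>0$, then $\kappa\le1/\Lambda_{\min}$. Let $J=O(k\log(k\kappa))$ be the number of cells that contain a rank with attention at least $\delta$, and let $h=2k^5J$.

Let $\mathcal R$ be the set of plans that fit some layout with at most $h$ windows. It does not depend on the reports. Number all pairs $(a,n)$, and let $\tau(\theta)$ be the sum of $2^i$ over the numbers $i$ of the pairs in $\theta$. The allocation function $f_D$ maximises $\widetilde{SW}$ over $\mathcal R$, breaking ties in favour of larger $\tau$.

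Exact optimisation of a rounded problem with consistent tie–breaking is a known route to monotonicity (Briest, Krysta and Vöcking 2005; Christodoulou and Kovács 2010). The main work here is to show that $\mathcal R$ contains a nearly optimal plan.

**Proposition 3.** *Under $f_D$, the true VTR of each advertiser is non–decreasing in his report. The plan and the transfers of Fact 1 can be computed in time $(|N|+1)^{O(h)}$ times a polynomial in the input size.*

*Proof.* Fix the other reports. Let $\theta$ and $\theta'$ be the plans chosen when $a$ reports $u$ and $u'>u$. Let $y,y'$ be his rounded VTRs in these plans, and let $S,S'$ be the contributions of the others to $\widetilde{SW}$. Optimality gives
$$uy+S\ge uy'+S',\qquad u'y'+S'\ge u'y+S.$$
Hence $y'\ge y$. If $y'>y$, then $VTR_a(\theta')>VTR_a(\theta)$, because $Q$ is non–decreasing. If $y'=y$, then $S=S'$, so the two plans tie at both reports. The tie–breaking rule then forces $\theta=\theta'$.

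There are at most $(|N|+1)^{3h}$ layouts. For each one, the fitting plans are the integral flows of a network
$$\text{source}\to\text{ads}\to\text{nodes}\to\text{windows}\to\text{sink}.$$
The network contains only the allowed pairs. Ads and nodes have capacity one, and exactly $g_i$ units pass through window $W_i$. Both $\widetilde{SW}$ and $\tau$ are linear in the flow. After scaling, one minimum–cost flow computation finds the lexicographic optimum.

For the transfers, note that $Q(VTR_a)$ takes at most $|N|^2+1$ values. For each value $y$, compute the best plan $\theta_y\in\mathcal R$ with $Q(VTR_a)=y$, if there is one. To do so, keep only the arcs of $a$ with rounded VTR $y$, and force one unit through $a$ if $y>0$. The plan $\theta_y$ does not depend on the report of $a$, and $f_D$ always returns one of these plans. The upper envelope of their objective values, which are linear in that report, determines the integral in Fact 1. ∎

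The difficulty is that every rank up to the last must be filled, so deleting an unstable pair changes the ranks of all later pairs. We handle this with full windows. Put
$$M=k^5+2k^4,\qquad M'=k^5+k^4-k^3.$$

**Proposition 4.** *Let $b\ge1$ be an integer. Take a list of $Mb$ pairs with distinct ads, increasing nodes and non–negative weights. Take also $M'b$ consecutive ranks within one cell, starting at $c_0$. One can show exactly $M'b$ of these ads, within the interval of nodes spanned by the list, so that:*

*(i) the result fits a layout of at most $k^4+4$ windows, with ranks counted from $c_0$;*

*(ii) the pairs of the list that appear unchanged carry at least a fraction $1-5\varepsilon$ of its weight.*

*Proof.* Let $H=k^4b$. Call the first $H$ nodes of the span the *head*, the last $H$ nodes the *tail*, and the rest the *middle*. The span has at least $Mb>2H$ nodes.

*Filling the ends.* Suppose that $e\le2H$ nodes of the head and tail are empty. The middle then holds $k^5b+e$ ads. Move the $e$ lightest of them to the empty nodes, and set their weights to zero. This loses at most a fraction $e/(k^5b+e)\le2\varepsilon$ of the weight. The head and tail are now completely occupied, and the middle holds $k^5b$ ads.

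*Shifting the ranks.* Cut the head into $k$ runs of $\ell=k^3b$ consecutive nodes, and choose the lightest run. Do the same in the tail. Draw $u$ uniformly from $\{0,\dots,k^2-1\}$.

In the chosen run of the head, keep only the first $ukb$ ads. In the chosen run of the tail, keep only the first $\ell-ukb$ ads. This loses at most a fraction $\varepsilon$ of the weight of the head and tail. Each of the two now consists of at most two full windows. They hold $H-\ell+ukb$ and $H-ukb$ ads, respectively.

*Thinning the middle.* Divide the ads of the middle into $k^4$ groups of $kb$ consecutive ads. Each group will form one window with quota $(k-1)b$. For every $u$, the total number of ads shown is then
$$2H-\ell+k^4(k-1)b=M'b.$$
Group $j\in\{0,\dots,k^4-1\}$ receives the $(k-1)b$ ranks that start at
$$c_0+H-\ell+ukb+j(k-1)b.$$
For fixed $j$, the intervals arising from different values of $u$ are disjoint, and all lie in the cell.

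On a cell, the function $c\mapsto Q(\Lambda_cq_{a,n})$ is non–increasing. It takes at most two values, because attention varies by a factor smaller than $1+\varepsilon$. It therefore changes value at most once. Each pair of the group is thus unstable for at most one value of $u$, that is, with probability at most $\varepsilon^2$. We distinguish two cases.

- *At most $b$ pairs of the group are unstable.* Delete them, and then delete the lightest remaining pairs until $b$ have been deleted in all. The window is the span of the group. The second deletion costs at most a fraction $\varepsilon$ of the weight of the group.
- *More than $b$ pairs are unstable.* Put any $(k-1)b$ ads of the group on the first $(k-1)b$ nodes of its span. These nodes form a full window. Count the whole weight of the group as lost.

The expected number of unstable pairs in a group is at most $kb\varepsilon^2=\varepsilon b$. By Markov's inequality, the second case has probability at most $\varepsilon$. The expected loss in a group is therefore at most a fraction $\varepsilon^2+2\varepsilon\le3\varepsilon$ of its weight.

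Together with the first step, the expected loss is at most a fraction $5\varepsilon$ of the total weight. Some value of $u$ attains this bound. ∎

**Proposition 5.** *For truthful reports, some $\theta\in\mathcal R$ satisfies $\widetilde{SW}(\theta)\ge(1-8\varepsilon)OPT$.*

*Proof.* We first show that the ads of an optimal plan with attention below $\delta$ contribute at most $\varepsilon\,OPT$. If $\kappa=|N|$, this holds because $w_{a,n}\le OPT$ for every pair. Otherwise, let $K$ be the first rank with $\Lambda_K<\delta$, if there is one. Then
$$\Lambda_{K+j}\le\kappa\delta\Lambda_j=\varepsilon\Lambda_j.$$
The contribution of these ads is thus at most $\varepsilon$ times the welfare of the plan that shows only them. For $\kappa=1$, this is the truncation argument of Gatti et al. (2014).

List the other pairs of the optimal plan in path order, each weighted by its contribution to $OPT$. We consume this list from the front while filling the cells in order.

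For the current cell, take the largest $b\ge0$ such that the cell has at least $M'b$ ranks and at least $Mb$ pairs remain. If $b\ge1$, apply Proposition 4 to the next $Mb$ pairs and the first $M'b$ ranks of the cell. Then copy further pairs unchanged, each in its own one–node window, until the cell is filled or the list ends. By the maximality of $b$, fewer than $M$ pairs are copied in this way.

Each step consumes at least as many pairs as it fills ranks. The list therefore ends within the first $J$ cells. The number of windows is at most $J(M+k^4+4)\le h$, so the resulting plan $\theta$ lies in $\mathcal R$.

For the same reason, a pair consumed in a cell with first rank $c_0$ had rank at least $c_0$ in the optimal plan. If the pair is unchanged, its new rank lies in that cell, so its VTR falls by a factor of at most $1+\varepsilon$. Rounding costs another such factor. Hence
$$\widetilde{SW}(\theta)\ge\frac{(1-\varepsilon)(1-5\varepsilon)}{(1+\varepsilon)^2}\,OPT\ge(1-8\varepsilon)OPT.\qquad∎$$

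**Economic mechanism.** We combine $f_D$ with the transfers of Fact 1.

**Theorem 3.** *On a single path with public qualities, there is a deterministic DSIC, IR and WBB mechanism with welfare at least $(1-8\varepsilon)OPT$. Its running time is*
$$(|N|+1)^{O(\varepsilon^{-6}\log(\kappa/\varepsilon))}$$
*times a polynomial in the input size. For fixed $\varepsilon$, this is polynomial if the $\lambda_i$ are non–increasing, or if attention is bounded below by a positive constant. It is quasi–polynomial for every fatigue curve.*

*Proof.* The incentive properties and the running time follow from Proposition 3 and Fact 1, since $h=O(k^6\log(k\kappa))$. For truthful reports, $SW\ge\widetilde{SW}$ on every plan. Proposition 5 therefore gives the ratio. ∎

## 4 Multi–Path Case

### 4.1 Efficient Mechanism

A single branching point already rules out an approximation scheme. Without fatigue, this case is a two–stage stochastic matching problem. Hardness results for such problems are known (Kong and Schaefer 2006; Katriel, Kenyon-Mathieu and Upfal 2008), and we include a proof for completeness.

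**Proposition 6.** *Unless P = NP, there is no polynomial–time approximation scheme for trees with two paths, even when $\lambda_i=1$ for all $i$.*

*Proof.* Consider three–dimensional matching with triples $T\subseteq X\times Y\times Z$, where $|X|=|Y|=|Z|=m$ and each element lies in a bounded number of triples. For some constant $\varepsilon_0>0$, it is NP–hard to distinguish instances with a matching of size $m$ from those with none larger than $(1-\varepsilon_0)m$ (Petrank 1994). We may assume that every element lies in some triple.

The ads are the triples, each with reward one. The common stem has $\deg(x)-1$ nodes for each $x\in X$. It is followed by two equally likely branches, one with a node for each $y\in Y$ and the other with a node for each $z\in Z$. A triple has quality one at the nodes of its elements and zero elsewhere. We ignore pairs of quality zero.

A perfect matching lets us fill every node, which gives welfare $|T|$. Conversely, suppose that a plan leaves $e_0$, $e_1$ and $e_2$ nodes empty in the stem and the two branches. Its welfare is $|T|-\Delta$, where $\Delta=e_0+(e_1+e_2)/2$.

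Exactly $m+e_0$ triples are unused in the stem. At least $m-e_0-e_1-e_2$ of them are used in both branches, and these have distinct elements of $Y$ and of $Z$. Deleting at most $e_0$ of them makes their elements of $X$ distinct too. We obtain a matching of size at least $m-2\Delta$. Since $|T|=O(m)$, a constant gap remains. ∎

### 4.2 Approximate Mechanism

We now allow any acyclic mobility graph. Its walks may be exponentially many, and we never list them.

For $s\in\{0,1\}$ and $\Lambda_c>0$, let $\mu_c$ be the largest power $2^i\le\Lambda_c$ with $i\equiv s\pmod2$. The blocks $B_1,\dots,B_L$ are the maximal intervals of ranks on which $\mu$ is constant. We write $\mu^{(j)}$ for its value on $B_j$. This is a block system with gap $1/4$, so $\rho=2/3$. The average of $\mu_c$ over the two values of $s$ is at least $\frac38\Lambda_c$.

By Proposition 1, it suffices to generate a schedule online. Within block $j$, a schedule has one unit of each ad $a$. It also has one unit of a resource $*$, of which every selected ad consumes $1/|B_j|$.

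**Linear programming relaxation.** We track the resources separately, as is usual in network revenue management (see Jiang 2023). For each node $n$ and block $j$, we use the following non–negative variables.

- $y_{n,j}$ is the probability of deciding at $n$ while in block $j$.
- $z_{n,j}$ is the probability of advancing from block $j$ to block $j+1$ at $n$, before deciding.
- $x_{a,n,j}$ is the probability of selecting $a$ at $n$ in block $j$. We put $x_{*,n,j}=\sum_ax_{a,n,j}/|B_j|$.
- $u_{i,n,j}$, for $i\in A\cup\{*\}$, is the expected amount of resource $i$ already consumed in block $j$, counted only on the event of deciding at $n$ in that block.

Set $z_{n,L}=0$, $z_{n_1,0}=1$, and $z_{n,0}=0$ for $n\ne n_1$. A bar denotes inflow, as in $\bar y_{n,j}=\sum_{n'}\gamma_{n',n}\,y_{n',j}$. The program maximises $\sum_{a,n,j}\mu^{(j)}w_{a,n}x_{a,n,j}$ subject to
$$y_{n,j}=\bar y_{n,j}+z_{n,j-1}-z_{n,j},\tag{2}$$
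$$u_{i,n,j}\ge\bar u_{i,n,j}+\bar x_{i,n,j}-z_{n,j},\tag{3}$$
$$u_{i,n,j}\le y_{n,j},\qquad\sum_ax_{a,n,j}\le y_{n,j}.\tag{4}$$

An optimal plan gives a feasible solution. We may assume that it shows no ad with zero attention. Let its current block be the one containing its current rank, or $B_L$ if there is none. Constraint (2) conserves probability. Constraints (3) and (4) hold because a walk consumes at most one unit of each resource in a block, and shows at most one ad at a node. For one of the two values of $s$, the optimum of the program is therefore at least $\frac38OPT$.

**Proposition 7.** *From any rational feasible solution, one can construct in polynomial time an online rule that produces a schedule on every walk. The rule selects $a$ at $n$ in block $j$ with probability exactly $x_{a,n,j}/32$.*

*Proof.* The rule keeps a current block and a flag, which is *awake* or *asleep*. Whenever it enters a block, including block $1$ at the start, it sets the flag by a fair coin.

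*Advancing.* At node $n$ in block $j$, drop these two indices and put $\phi=z/(y+z)$. The rule acts as follows.

- If $\phi\le1/2$, an awake rule advances with probability $2\phi$. A sleeping rule stays in the block and wakes with probability $\phi$.
- If $\phi>1/2$, an awake rule always advances. A sleeping rule advances with probability $2\phi-1$, and otherwise resets its flag by a fair coin.

After advancing, the rule repeats this step at the same node in the next block.

We argue by induction over the nodes in topological order, and then over $j$. By (2), the step is reached with probability $y+z$, half of it awake. In both cases the rule advances with probability $z$. It stays with probability $y$, and half of this is awake. In particular, any situation with a zero denominator has probability zero. Within a block, an awake rule never falls asleep.

*Proposing.* If the rule stays and is awake, it *proposes* at most one ad, choosing $a$ with probability $x_a/(8y)$. The overall probability of this proposal is $x_a/16$.

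Define $U_{i,n,j}$ in the same way as $u_{i,n,j}$, but count the consumption of all earlier proposals in the block, with multiplicity. Only an awake rule can have made such proposals. Hence
$$U_i=\max\{0,1-2\phi\}\cdot\big(\bar U_i+\bar x_i/16\big).$$

We claim that $U_i\le(u_i+y)/16$. By induction, by (3), and because $\bar y\le y+z$,
$$16\bar U_i+\bar x_i\le\bar u_i+\bar y+\bar x_i\le u_i+y+2z.$$
Moreover, $2\phi(u_i+y+2z)\ge2\phi(y+z)=2z$. This proves the claim. By (4), it follows that $U_i\le y/8$.

*Selecting.* Let $\sigma_a$ be the probability that the rule decides at $n$ in block $j$ and that all of the following hold: it is awake, it has not yet proposed $a$ in this block, and it has made fewer than $|B_j|$ proposals in this block. Markov's inequality gives
$$\sigma_a\ge y/2-U_a-U_*\ge y/4.$$
If $a$ is proposed in this situation, select it with probability $y/(4\sigma_a)$ and label it with the next unused rank of $B_j$. Reject all other proposals. The selected triples form a schedule, and the probability of selecting $a$ is
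$$\sigma_a\cdot\frac{x_a}{8y}\cdot\frac{y}{4\sigma_a}=\frac{x_a}{32}.$$

It remains to compute $\sigma_a$. Proposals do not depend on selections. For fixed $a$, consider the state made of the node, the block, the flag, the number of proposals in the block, and whether $a$ is among them. These states form an acyclic Markov chain of polynomial size, whose transition probabilities are given by $\gamma$ and the solution. A forward computation gives $\sigma_a$ exactly. ∎

**Economic mechanism.** We solve the program for both values of $s$, take the better solution, and apply Proposition 7 followed by Proposition 1.

**Theorem 4.** *For every acyclic mobility graph and every fatigue curve, there is a truthful–in–expectation, WBB mechanism with expected welfare at least $OPT/128$. Its running time is polynomial in the input size, regardless of the number of paths. The vectors $(w_{a,n})_{n\in N}$ may be private.*

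*Proof.* Both conversions are online, so they produce a random plan. By Propositions 1 and 7, the expected attention received by $a$ at $n$ is exactly
$$\frac23\cdot\frac1{32}\sum_j\mu^{(j)}x_{a,n,j}.$$
The expected welfare is therefore exactly $1/48$ of the objective of the program. The feasible solutions and the conversions do not depend on the reports, so Fact 2 applies. The ratio is at least $\frac1{48}\cdot\frac38=\frac1{128}$. ∎

## 5 Conclusions and Future Works

On a single path, exact welfare maximisation is NP–hard, but a polynomial–time truthful mechanism can come arbitrarily close to it. Truthfulness in expectation is attainable for every fatigue curve. With public qualities, deterministic DSIC is attainable whenever $\kappa$ is bounded, which includes every constant continuation probability. With several paths, a constant loss is unavoidable unless P = NP. A constant ratio is attainable in expectation even under finite–horizon Markov mobility.

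Three questions remain open. For heavy–tailed curves such as that of Example 1, our deterministic scheme is only quasi–polynomial, and we do not know whether it can be made polynomial. We also do not know a deterministic truthful constant–factor mechanism for arbitrarily many paths. Finally, our exponents are large and the constant $1/128$ is not optimised. We have run no experiments, and practical versions of these mechanisms would need further work.
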